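\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\void}{a_{\emptyset}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constant-Factor Strategyproofness in Expectation for Group Activity Selection with $k$-Approval Preferences and Non-negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mechanisms without money for the \emph{additively separable Group Activity Selection Problem} with $m$ activities, where agents have private non-negative preferences for the activities and private non-negative weights for each other. The poor welfare guarantees known under strategyproofness have led to the study of weaker incentive notions. We first show that this loss is unavoidable for deterministic mechanisms: with binary preferences and at least $2m$ agents, their best approximation ratio is exactly $m$. This closes a gap between $\Omega(\sqrt m)$ and $m$. We then turn to mechanisms that are strategyproof in expectation. Our main result is a $43$-approximation when every agent approves either $k$ activities or none, for any publicly known $k$. The same method gives an $O(\log^2 m)$-approximation for approval sets of arbitrary sizes, and an $O(\sqrt m)$-approximation for arbitrary non-negative preferences. These three guarantees allow arbitrary non-negative weights, do not depend on the number of agents, and hold for the expected utility of each agent separately.
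\end{abstract}

\section{Introduction}
In the \emph{Group Activity Selection Problem} (GASP)~\cite{darmann}, agents are divided among concurrent activities, and they care both about what they do and about who joins them. In its \emph{additively separable} version (AS-GASP)~\cite{bilo}, an agent adds her preference for her activity to her weights for the other participants. When these values are private, a central authority has to elicit them before looking for an assignment of high social welfare.

Doing so truthfully is difficult even when all values are non-negative. Putting everybody in one activity collects all the weights, but possibly only a $1/m$ fraction of the preferences, where $m$ is the number of activities. Sending each agent to her declared favorite collects the preferences, but then an agent may name an activity just because her friends are going there. Flammini and Varricchio~\cite{fv22} proved that no deterministic strategyproof mechanism has a bounded ratio, and their randomized mechanism has ratio $m$. Motivated by this state of affairs, Fomenko and Varricchio~\cite{source} replaced strategyproofness with \emph{non-obvious manipulability} (NOM)~\cite{troyan}, which only compares the best and the worst case of each report, and obtained a $(2-1/m)$-approximation.

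We ask how much welfare can be guaranteed to an arbitrarily large population if no lie may ever increase an agent's expected utility.

\paragraph{Our Contribution.}
Our results are summarized in Table~\ref{tab:results}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Preferences & Deterministic (best ratio) & In expectation (upper bound)\\
\midrule
binary, $k$ approvals or none & $m/k$ (Thm.~\ref{thm:det}) & $43$ (Thm.~\ref{thm:balanced})\\
binary & $m$ (Thm.~\ref{thm:det}) & $O(\log^2 m)$ (Thm.~\ref{thm:approval})\\
non-negative & unbounded \cite{fv22} & $8\lceil\sqrt m\rceil$ (Thm.~\ref{thm:general})\\
\bottomrule
\end{tabular}
\caption{Approximation ratios of strategyproof mechanisms for arbitrary non-negative weights. The value $k$ is public. Theorem~\ref{thm:det} assumes at least $2m$ agents.}
\label{tab:results}
\end{table}

For binary preferences, the best deterministic ratio was known to lie between $\Omega(\sqrt m)$ and $m$, and to equal $m$ for anonymous mechanisms~\cite{fv22}. We show that it equals $m$ without anonymity, even if every agent approves at most one activity.

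On that same domain, randomization reduces the ratio from $m$ to an absolute constant. More generally, we obtain the ratio $43L/k$ whenever each positive preference of an agent lies between $1/L$ and $1/k$ times the sum of her preferences, with $L$ public. Thus, on $k$-approval preferences, strategyproofness in expectation costs only a constant factor more than NOM. We also obtain a polylogarithmic ratio for all approval preferences, and we improve the ratio $m$ of~\cite{fv22} to $O(\sqrt m)$ for all non-negative preferences. We do not determine whether a constant is possible in these last two cases.

The three mechanisms share one construction. We run a fictitious game in which each agent may leave the grand coalition in exchange for a random bundle of activities, containing both positive and negative amounts. Such a bundle cannot be handed out. However, expected utilities depend only on the probability of getting each activity and of meeting each agent. We build a lottery over actual assignments in which these probabilities are affine functions of the fictitious allocation.

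\paragraph{Related Work.}
Without incentive constraints, welfare maximization for non-negative values admits a $0.8535$-approximation through the multiway uncut algorithm of Langberg, Rabani and Swamy~\cite{lrs}, as observed by Anshelevich and Sekar~\cite{as}. Bil\`o et al.~\cite{bilo} studied optimality and Nash stability in the AS-GASP.

The closest work to ours is~\cite{fv22}. Besides the results above, it gives a lower bound of $2-2/(m+1)$ for randomized mechanisms on non-negative values. It obtains constant ratios when activities can be copied, or when both preferences and weights are binary. We make neither assumption. Strategyproofness in hedonic games is studied in~\cite{fkmz,fkv}, and NOM in~\cite{ffv}. Strategyproofness in expectation has recently given a constant guarantee in fair division as well~\cite{mtw}.

We use two classical tools. Our exit process is the iterated removal procedure of Moulin's cost-sharing mechanisms~\cite{moulin,ms}. Our samplers select the pivotal coordinate of a monotone Boolean function along a random chain, as in the Shapley--Shubik index~\cite{ss} and the Margulis--Russo formula (see~\cite{odonnell}).

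\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and $y_+=\max\{y,0\}$.

\subsection{The AS-GASP with Non-negative Values}
There is a set $\agents$ of $n$ agents and a set $A$ of $m\ge2$ activities. Agent $i$ has \emph{preferences} $p_i:A\to\mathbb{R}_{\ge0}$ and \emph{weights} $w_i:\agents\setminus\{i\}\to\mathbb{R}_{\ge0}$. We extend both additively to sets, with $w_i(i)=0$. An \emph{assignment} $\zz$ gives each agent some $z_i\in A\cup\{\void\}$. An agent in the \emph{void activity} $\void$ is alone and has utility $0$. Otherwise,
\[
u_i(\zz)=p_i(z_i)+w_i(\{j: z_j=z_i\}).
\]
Two agents \emph{meet} if they are assigned the same activity of $A$. The social welfare $\SW(\zz)$ is the sum of the utilities, and $\opt$ is its maximum.

Weights are never restricted further. For preferences we consider the following domains, each of which includes the zero function.
\begin{itemize}
\item \emph{Approval} preferences have the form $p_i=\lambda_i\one_{S_i}$, where $S_i\subseteq A$ and $\lambda_i>0$ are private. They are \emph{binary} if $\lambda_i=1$, and \emph{$k$-approval} if $|S_i|\in\{0,k\}$.
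\item For reals $1\le k\le L$, preferences are \emph{$(k,L)$-balanced} if every positive $p_i(a)$ lies in the interval $[p_i(A)/L,\;p_i(A)/k]$. In particular, $k$-approval preferences are $(k,k)$-balanced.
\end{itemize}

\subsection{Mechanism Design Framework}
The domain is public. Agent $i$ has true values $v_i=(p_i^t,w_i^t)$ and declares $d_i=(p_i,w_i)$, both in the domain. A mechanism $\mech$ maps the declarations $\dd$ to a possibly random assignment. It is an \emph{$r$-approximation} if $\opt\le r\cdot\E[\SW(\mech(\dd))]$ for all $\dd$, with welfare measured according to $\dd$.

\begin{definition}
A mechanism is \emph{strategyproof in expectation} if, for all $i$, $v_i$, $d_i$ and $\dd_{-i}$,
\[
\E[u_i(\mech(v_i,\dd_{-i}))]\ \ge\ \E[u_i(\mech(d_i,\dd_{-i}))],
\]
where $u_i$ is measured according to $v_i$. For a deterministic mechanism we simply say \emph{strategyproof}.
\end{definition}
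The expectation is only over the coins of the mechanism. Taking suprema and infima over $\dd_{-i}$ shows that such a mechanism is also NOM with respect to expected utilities.

\paragraph{Useful Notation.}
Let $\hat p_i=\max_a p_i^t(a)$ and $W_i=w_i^t(\agents)$. No assignment gives $i$ more than $\hat p_i+W_i$. A mechanism \emph{guarantees a $1/r$ share} if a truthful agent always has expected utility at least $(\hat p_i+W_i)/r$. Such a mechanism is an $r$-approximation. In running times, arithmetic operations and uniform draws from $[0,1]$ have unit cost.

\section{Deterministic Mechanisms}
We first show that a few agents with negligible values can force any deterministic mechanism to keep everybody together.

\begin{theorem}\label{thm:det}
Let $n\ge2m$, $k\in[m]$, and let weights be non-negative. The best approximation ratio of a deterministic strategyproof mechanism is exactly $m/k$ for binary $k$-approval preferences, and exactly $m$ for binary preferences.
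\end{theorem}
\begin{proof}
For the upper bounds, assign everybody to an activity with the most approvals, breaking ties in a fixed order. An agent always collects all her weights. If she does not approve the winner, no lie raises the score of an activity she approves relative to the winner. Hence the mechanism is strategyproof. The winner is approved by at least a $k/m$ fraction of the agents with non-zero preferences in the first domain, and by at least a $1/m$ fraction in the second.

For the lower bounds it suffices to treat the first domain, since the case $k=1$ is contained in the second. Let $\mech$ be strategyproof with a finite ratio. Given the declarations of the others, any agent $i$ can ensure that she meets any chosen agent $j$. To do so, she declares a sufficiently large weight for $j$ and zero for everything else.

Identify $A$ with $\mathbb{Z}_m$ and fix $\varepsilon>0$. For each $a\in\mathbb{Z}_m$ we introduce two agents:
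\begin{itemize}
\item agent $j_a$ approves the activities $a,a+1,\dots,a+k-1$;
\item agent $i_a$ has weight $2\varepsilon$ for $i_{a+1}$ and weight $\varepsilon$ for $j_a$.
\end{itemize}
All other values, including those of any further agents, are zero.

Agent $i_a$ can secure utility $2\varepsilon$ against any declarations of the others. So, whenever she is truthful, she meets $i_{a+1}$. Now suppose that $i_a$ alone deviates, in order to meet $j_a$. The agents $i_{a+1},i_{a+2},\dots,i_{a-1}$ are truthful, so each of them meets her successor, and hence they all meet $i_a$. The deviation therefore gives $i_a$ utility $3\varepsilon$. By strategyproofness, she meets both $i_{a+1}$ and $j_a$ at the truthful profile.

Since this holds for every $a$, all $2m$ agents share one activity, and the welfare is $k+3m\varepsilon$. Assigning each $j_a$ to $a$ shows that $\opt\ge m$. Letting $\varepsilon\to0$ concludes the proof.
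\end{proof}

\section{Randomized Mechanisms}
We first present the common construction, and then apply it to each of the three domains.

\subsection{From Exit Decisions to Assignments}
Give each agent $j$ an \emph{offer} $o_j\in\mathbb{R}\cup\{+\infty\}$. Call a set $C\subseteq\agents$ \emph{content} if $w_j(C)\ge o_j$ for all $j\in C$. As weights are non-negative, a union of content sets is content, so there is a largest content set $K$. It is found by starting from $\agents$ and repeatedly removing an agent whose offer exceeds her weight for the remaining agents.

Let $K^i$ be the largest content set when $o_i$ is replaced with $0$. It contains $i$, and it depends on neither $o_i$ nor $w_i$.

\begin{lemma}\label{lem:exit}
The sets $K$ and $K^i$ can only shrink when the numbers $(o_j)_+$ increase. Moreover, $i\in K$ if and only if $w_i(K^i)\ge o_i$, and in that case $K=K^i$.
\end{lemma}
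\begin{proof}
Being content depends only on the numbers $(o_j)_+$, and it becomes harder when they increase. This gives the first claim, and also $K\subseteq K^i$. If $i\in K$, then $o_i\le w_i(K)\le w_i(K^i)$. If $o_i\le w_i(K^i)$, then $K^i$ is content for the original offers, so $K=K^i\ni i$.
\end{proof}

\begin{definition}\label{def:scheme}
A \emph{scheme} is a random experiment, independent of the declarations, that produces a vector $\ell\in[-1,1]^A$ satisfying, for some number $\beta$,
\[
\E[\ell_a]=0,\qquad \E[\ell_a^2]=\beta,\qquad \E[\ell_a\ell_b]=0\quad(a\neq b).
\]
It also produces a set of \emph{present} agents, independent of $\ell$. Each present agent $j$ is labeled \emph{free} or \emph{locked}, as a function of the experiment and of $p_j$ only.
\end{definition}

Given $\gamma>0$, we offer $\gamma\ip{p_j}{\ell}$ to a free agent, $0$ to a locked agent, and $+\infty$ to an absent agent. Let $\sigma_j=\one[j\in K]$, and let $t_j=\one[j\text{ present}]-\sigma_j$ indicate that $j$ \emph{exits}. By Lemma~\ref{lem:exit},
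\begin{equation}\label{eq:exit}
t_j=\one\big[\,j\text{ is free and }\gamma\ip{p_j}{\ell}>w_j(K^j)\,\big].
\end{equation}
The expected bundle that $j$ takes is
\begin{equation}\label{eq:x}
x_j(a)=\E[t_j\ell_a]=-\E[\sigma_j\ell_a].
\end{equation}
Let $\Lambda\in(0,1]$ with $\Lambda\ge\beta$. The scheme is \emph{$\Lambda$-feasible} on a domain if $x_j\ge0$ and $\sum_a x_j(a)\le\Lambda$ for all $\gamma>0$, all declarations in the domain, and all $j$.

\begin{mechanism}\label{mech}
Given a $\Lambda$-feasible scheme, set $\tau=\sqrt{\Lambda-\beta/2}$ and $\gamma=2\tau/\Lambda$. Note that $\tau\le1$ and $\gamma\ge\sqrt{2/\Lambda}$.
\begin{enumerate}
\item Independently for each $j$, draw $b_j\in A\cup\{\void\}$ with $\Pr[b_j=a]=x_j(a)/\Lambda$ for $a\in A$.
\item With probability $1/5$, do the following. Independently, assign each $j$ to $b_j$ with probability $\tau$, and to $\void$ otherwise.
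\item With the remaining probability $4/5$, run the scheme afresh and set $\phi_j=(\sigma_j+\ell_{b_j})/2\in[-1,1]$, where $\ell_{\void}=0$. Draw a uniformly random ordered pair $(a^+,a^-)$ of distinct activities. Independently, assign each $j$ to $a^+$ with probability $(1+\phi_j)/2$, and to $a^-$ otherwise.
\end{enumerate}
\end{mechanism}

Step~2 makes agents with similar bundles meet more often, which creates an incentive to lie. Step~3 cancels this effect exactly.

\begin{lemma}\label{lem:marginals}
In Mechanism~\ref{mech}, for all $a\in A$ and $i\ne j$,
\[
\Pr[z_i=a]=\frac{8/m+\gamma x_i(a)}{10},\qquad \Pr[i\text{ meets }j]=\frac{4+\E[\sigma_i\sigma_j]}{10}.
\]
\end{lemma}
\begin{proof}
In Step~3 the activity of $i$ is uniform on $A$. Thus $\Pr[z_i=a]=\tau x_i(a)/(5\Lambda)+4/(5m)$, which is the first formula.

Let $X=\ip{x_i}{x_j}/\Lambda^2$. In Step~2 the two agents meet with probability $\tau^2X$. In Step~3 they meet with probability $(1+\E[\phi_i\phi_j])/2$. The draws $b_i$, $b_j$ and the fresh run are independent. Hence \eqref{eq:x} gives $\E[\sigma_i\ell_{b_j}]=\E[\sigma_j\ell_{b_i}]=-\Lambda X$, and Definition~\ref{def:scheme} gives $\E[\ell_{b_i}\ell_{b_j}]=\beta X$. Therefore
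\[
4\,\E[\phi_i\phi_j]=\E[\sigma_i\sigma_j]-(2\Lambda-\beta)X=\E[\sigma_i\sigma_j]-2\tau^2X .
\]
The total probability of meeting is
\[
\frac{\tau^2X}{5}+\frac45\left(\frac12+\frac{\E[\sigma_i\sigma_j]-2\tau^2X}{8}\right)=\frac{4+\E[\sigma_i\sigma_j]}{10}.\qedhere
\]
\end{proof}

Let $c_i=w_i^t(K^i)$, which does not depend on $d_i$. Define the \emph{gain} of a declaration $d_i$ as
\[
\Gamma_i(d_i)=\E\big[t_i\,(\gamma\ip{p_i^t}{\ell}-c_i)\big].
\]

\begin{corollary}\label{cor:gain}
Mechanism~\ref{mech} is strategyproof in expectation if truthful reporting always maximizes the gain. This is the case when all agents are always free. Whenever the mechanism is strategyproof in expectation, a truthful agent obtains
\begin{equation}\label{eq:share}
10\,\E[u_i]\ \ge\ 4W_i+\gamma\,\E\big[\one[i\text{ free}]\,\ip{p_i^t}{\ell}_+\big].
\end{equation}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:marginals}, for any declaration of $i$,
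\begin{equation}\label{eq:utility}
10\,\E[u_i]=8p_i^t(A)/m+4W_i+\gamma\,\E[t_i\ip{p_i^t}{\ell}]+\E[\sigma_i\,w_i^t(K)].
\end{equation}
By Lemma~\ref{lem:exit}, $\sigma_i\,w_i^t(K)=(\one[i\text{ present}]-t_i)\,c_i$. So $10\,\E[u_i]$ equals $\Gamma_i(d_i)$ plus a term that does not depend on $d_i$.

When $i$ is free and truthful, \eqref{eq:exit} says that she exits exactly when $\gamma\ip{p_i^t}{\ell}-c_i>0$. If she is always free, this maximizes the gain pointwise.

Finally, under strategyproofness a truthful agent does at least as well as by declaring $(p_i^t,0)$. With that declaration she exits exactly when she is free and $\ip{p_i^t}{\ell}>0$. Now \eqref{eq:utility} gives \eqref{eq:share}.
\end{proof}

It remains to design feasible schemes. In each case we prove feasibility by giving a polynomial-time sampler for Step~1, which is run independently for each agent.

\subsection{Non-negative Preferences}

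\begin{theorem}\label{thm:general}
For non-negative preferences and weights, there is a polynomial-time mechanism that is strategyproof in expectation and guarantees a $1/(8\lceil\sqrt m\rceil)$ share.
\end{theorem}
\begin{proof}
Let $\kappa=\lceil\sqrt m\rceil\ge2$. All agents are free. Draw a uniformly random set $B\subseteq A$, and let $\ell_a=2/\kappa$ for $a\in B$ and $\ell_a=-2/\kappa$ otherwise. This is a scheme with $\beta\le1$. Offers are non-decreasing in $B$, and hence so is $t_j=t_j(B)$, by Lemma~\ref{lem:exit}. Moreover,
\[
x_j(a)=\frac{1}{\kappa\,2^{m-1}}\sum_{B\subseteq A\setminus\{a\}}\big(t_j(B\cup\{a\})-t_j(B)\big).
\]

Order $A$ uniformly at random. By monotonicity, at most one activity $a$ has a set of predecessors $B$ with $t_j(B)=0$ and $t_j(B\cup\{a\})=1$. If it exists, return it with probability
\[
\frac{m}{\kappa\,2^{m-1}}\binom{m-1}{|B|}.
\]
This number is at most $1$, by the standard bound $\binom{m-1}{|B|}\le2^{m-1}/\sqrt m$. In all other cases return $\void$. A given set $B$ is the set of predecessors of $a$ with probability $1/\big(m\binom{m-1}{|B|}\big)$. So $a$ is returned with probability exactly $x_j(a)$, and the scheme is $1$-feasible.

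By symmetry and Jensen's inequality, $\E\ip{p_i^t}{\ell}_+=\frac12\E|\ip{p_i^t}{\ell}|\ge\hat p_i/\kappa$. Since $\gamma\ge\sqrt2$ and $10/\sqrt2<8$, Corollary~\ref{cor:gain} gives the theorem.
\end{proof}

\subsection{Balanced Preferences}
In the previous scheme the bundles had to be scaled down by $\sqrt m$, because a monotone function may have that many pivotal coordinates on average. To avoid this loss we also randomize the density of $B$, and we normalize the bundle so that exits are monotone in the density too.

Fix $L\ge1$, $\delta\in(0,1/2]$ and $\theta\in[0,1]$. Draw $q$ uniformly from $[0,\delta/L]$, put each activity in $B$ independently with probability $q$, and let
\begin{equation}\label{eq:sparse}
\ell_a=\theta\cdot\frac{\one[a\in B]-q}{2(1-Lq)} .
\end{equation}
Given $q$, these variables are independent, identically distributed and centered. They lie in $[-1,1]$ and have variance at most $q$.

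\begin{lemma}\label{lem:sparse}
Fix the present agents and their labels. Suppose that every positive preference of each free agent $j$ is at least $p_j(A)/L$. Then, for $\ell$ as in \eqref{eq:sparse}:
\begin{enumerate}
\item[(a)] every $(o_j)_+$, and hence every $t_j=t_j(q,B)$, is non-decreasing in both $q$ and $B$;
\item[(b)] a polynomial-time sampler returns each $a\in A$ with probability $\E[t_j\ell_a]$;
\item[(c)] $\E[\ip{p_j}{\ell}_+\mid q]\ge\theta q\,p_j(A)/2$ for each free agent $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P=p_j(A)$.

(a) Only the offers of free agents vary, and they are clearly monotone in $B$. If $p_j(B)=0$, then $(o_j)_+=0$ for all $q$. Otherwise $p_j(B)\ge P/L$, and $o_j$ equals $\gamma\theta/2$ times
\[
\frac{p_j(B)-qP}{1-Lq}=\frac PL+\frac{p_j(B)-P/L}{1-Lq},
\]
which is non-decreasing in $q$.

(b) Let $I(q,a)=\E[t_j(q,B\cup\{a\})-t_j(q,B\setminus\{a\})\mid q]$. Conditioning on whether $a\in B$ gives
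\[
\E[t_j\ell_a]=\int_0^{\delta/L}\alpha(q)\,I(q,a)\,dq,\qquad\text{where}\quad \alpha(q)=\frac L\delta\cdot\frac{\theta q(1-q)}{2(1-Lq)}\in[0,1].
\]
Draw independent uniform numbers $U_a\in[0,1]$ and let $B_q=\{a:U_a\le q\}$. Call $a$ \emph{decisive} if, for $q=U_a$, we have $q\le\delta/L$, $t_j(q,B_q)=1$ and $t_j(q,B_q\setminus\{a\})=0$. If $a$ and $b$ were both decisive with $U_a<U_b$, then (a) would give
\[
1=t_j(U_a,B_{U_a})\le t_j(U_b,B_{U_b}\setminus\{b\})=0.
\]
So, almost surely, at most one activity $a$ is decisive. Return it with probability $\alpha(U_a)$, and return $\void$ in all other cases. Given $U_a=q\le\delta/L$, activity $a$ is decisive with probability $I(q,a)$. This proves (b).

(c) Given $q$, the variable $p_j(B)-qP$ is centered, so its positive and negative parts have the same mean. This mean is at least $qP\cdot\Pr[p_j(B)=0\mid q]$. At most $L$ activities have positive value, so the probability is at least $1-Lq$.
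\end{proof}

We are ready to prove our main result.

\begin{theorem}\label{thm:balanced}
For $(k,L)$-balanced preferences and non-negative weights, there is a polynomial-time mechanism that is strategyproof in expectation and guarantees a $k/(43L)$ share. In particular, for every public $k$, it is a $43$-approximation for $k$-approval preferences.
\end{theorem}
\begin{proof}
Use \eqref{eq:sparse} with $\delta=1/2$ and $\theta=1$, and let all agents be free. Then $\beta\le\E[q]=1/(4L)\le1/4$. By Lemma~\ref{lem:sparse}(b) the scheme is $1$-feasible, and so $\gamma\ge2\sqrt{7/8}$. By Lemma~\ref{lem:sparse}(c),
\[
\E\ip{p_i^t}{\ell}_+\ \ge\ \frac{p_i^t(A)}{8L}\ \ge\ \frac{k\,\hat p_i}{8L}.
\]
Corollary~\ref{cor:gain} gives strategyproofness in expectation, together with
\[
\E[u_i]\ \ge\ \frac25W_i+\frac{\gamma k}{80L}\,\hat p_i.
\]
Since $80/\gamma<43$, the theorem follows.
\end{proof}

\subsection{Approval Preferences}
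When approval sets have arbitrary sizes, we draw $L$ at random and lock the agents who approve more than $L$ activities. An agent can now become free more often by hiding some of her approvals, so truthfulness no longer holds pointwise. We choose the distribution of $L$ so that hiding loses slightly more than it gains. We also thin out the agents, so that their interaction cannot overturn this margin.

Let $\rho=1/(1+\ln m)$ and $\delta=c_0\rho$, for a sufficiently small absolute constant $c_0>0$. Let $h(s)=s^{\rho-1}$ for $s\in[m]$, and $h(m+1)=0$. Note that $1/s\le h(s)\le e/s$ for $s\in[m]$. Set
\[
\omega_L=h(L)-h(L+1)>0,\qquad Z=\sum_{L=1}^mL\,\omega_L=\sum_{L=1}^mh(L)=\Theta(1/\rho).
\]
The scheme is as follows.
\begin{itemize}
\item Draw $L\in[m]$ with probability $L\omega_L/Z$, and draw $\theta$ and $\pi$ uniformly from $[0,1]$, all independently. Draw $q$, $B$ and $\ell$ as in \eqref{eq:sparse}.
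\item Given $\pi$, each agent is present independently with probability $\pi$.
\item Each agent has an independent coin that shows heads with probability $\delta$. A present agent $j$ is free if her coin shows heads and $|S_j|\le L$. Otherwise she is locked.
\end{itemize}

For $T\subseteq A$, let
\[
y_T=\frac{|B\cap T|-q|T|}{1-Lq}.
\]
Multiplying a declaration $(p_i,w_i)$ by a positive constant does not affect the mechanism. When studying incentives, we may therefore rescale both the true and the declared values of $i$ so that $\lambda_i=2/\gamma$. If she is free and declares the set $T$, her offer is then $\theta y_T$.

Fix $i$, her true weights, and $\dd_{-i}$, and define
\[
V_L(T)=\frac{2L}{\delta}\;\E\big[\one[i\text{ present}]\,(\theta y_T-c_i)_+\mid L\big].
\]
The next lemma says that every declared activity is worth almost the same amount $Q$, while an undeclared one is worth almost nothing. It is proved in the appendix.

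\begin{lemma}\label{lem:estimates}
If $\delta$ is below an absolute constant, there is $Q>0$, not depending on $L$, for which the following hold. All implied constants are absolute and do not depend on $c_0$.
\begin{enumerate}
\item[(a)] If $|T|\le L$, then $V_L(T)\le(1+O(\delta))\,|T|\,Q$.
\item[(b)] If $T\subseteq S$ and $|S|\le L$, then $V_L(S)-V_L(T)\ge(1-O(\delta))\,|S\setminus T|\,Q$.
\item[(c)] Let $1\le|S'|\le L$, let $w'$ be any weights, and let $t'=\one[i\text{ present},\ w'(K^i)<\theta y_{S'}]$. Then, for every $S\subseteq A$,
\[
\frac{2L}{\delta}\,\E[t'(\theta y_S-c_i)\mid L]\ \le\ V_L(S\cap S')+O(\delta)\min\{|S\setminus S'|,|S'|\}\,Q .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:approval}
For approval preferences and non-negative weights, there is a polynomial-time mechanism that is strategyproof in expectation and guarantees an $\Omega(1/\log^2m)$ share.
\end{theorem}
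\begin{proof}
\emph{Feasibility.}
We have $\beta\le\E[q]=\delta/(2Z)$. Let $\Lambda=\max\{\beta,\delta^2\}$, so that $\Lambda=O(\rho^2)$. To sample from $x_j$, draw $L$, $\theta$, the present agents and the coins, and run the sampler of Lemma~\ref{lem:sparse}(b).

This returns an activity only if $|S_j|\le L$, the coin of $j$ shows heads, and some $a\in S_j$ has $U_a\le\delta/L$. Call this event $G$. Given $L\ge|S_j|$, it has probability $\delta\big(1-(1-\delta/L)^{|S_j|}\big)\le\delta^2$. So the scheme is $\Lambda$-feasible. To implement Step~1, draw $L$. With probability $\Pr[G\mid L]/\Lambda$ run the sampler conditioned on $G$, and otherwise return $\void$.

\emph{Strategyproofness.}
Let $i$ have the true set $S$ and declare $(S',w')$. Write $s=|S|$ and $s'=|S'|$. If $s'=0$, her gain is $0$, while the truthful gain is non-negative. If $s'\ge s$, then whenever she is free under the lie she is also free under the truth, where her exit decision is pointwise optimal. So we may assume $1\le s'<s$.

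Let $T=S\cap S'$ and $D=S\setminus S'$. The coin of $i$ is independent of $K^i$. Hence her truthful gain is
\[
\frac{\delta^2}{2Z}\sum_{L\ge s}\omega_LV_L(S),
\]
and, by Lemma~\ref{lem:estimates}(c), her gain from the lie is at most
\[
\frac{\delta^2}{2Z}\sum_{L\ge s'}\omega_L\big(V_L(T)+O(\delta)\min\{|D|,s'\}\,Q\big).
\]
Apply Lemma~\ref{lem:estimates}(b) for $L\ge s$, and Lemma~\ref{lem:estimates}(a) for $s'\le L<s$. The first quantity exceeds the second by at least $\frac{\delta^2Q}{2Z}\,(M-O(\delta)M')$, where
\begin{align*}
M&=h(s)|D|-(h(s')-h(s))|T|,\\
M'&=h(s)|D|+(h(s')-h(s))|T|+h(s')\min\{|D|,s'\}.
\end{align*}
Let $\eta=1-s'/s$ and $f=1-|T|/s'$. Since $|D|+|T|=s$,
\[
M=s^\rho\big(1-(1-\eta)^\rho\big)+(s')^\rho f\ \ge\ \rho\,(\eta+f).
\]
As $|D|=\eta s+fs'$, the first term of $M'$ is at most $e(\eta+f)$. The second is at most the first, because $M\ge0$. The third is at most $e\min\{\eta/(1-\eta)+f,\,1\}\le e(2\eta+f)$. Thus
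\[
M-O(\delta)M'\ \ge\ (\rho-O(\delta))(\eta+f),
\]
which is non-negative if $c_0$ is small enough.

\emph{Share.}
Let $s\ge1$, since otherwise $\hat p_i=0$ and \eqref{eq:share} suffices. For each $L\ge s$, agent $i$ is free with probability $\delta/2$, independently of $\ell$. By Lemma~\ref{lem:sparse}(c),
\[
\E\big[\one[i\text{ free}]\ip{p_i^t}{\ell}_+\big]\ \ge\ \sum_{L\ge s}\frac{L\omega_L}{Z}\cdot\frac\delta2\cdot\frac12\cdot\frac{\delta}{2L}\cdot\frac{s\,\hat p_i}{2}\ =\ \frac{\delta^2s^\rho}{16Z}\,\hat p_i\ =\ \Omega(\rho^3)\,\hat p_i .
\]
Since $\gamma\ge\sqrt{2/\Lambda}=\Omega(1/\rho)$, inequality \eqref{eq:share} gives a share of $\Omega(\rho^2)$.
\end{proof}

\section{Future Work}
We determined the best deterministic ratio for binary preferences, and the best randomized ratio for $k$-approval preferences up to a constant factor. We did not determine whether a constant ratio is possible for all approval preferences, or for all non-negative ones. The proof of Theorem~\ref{thm:approval} uses the fact that a lie changes an approval set by at least one whole activity, so it does not extend directly to real-valued preferences.

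Our mechanisms rely on agents being risk neutral, because an advantage in one step of Mechanism~\ref{mech} is canceled in another. It would be interesting to know whether a lottery over deterministic strategyproof mechanisms can achieve the ratio $o(m)$. Finally, we made no attempt to optimize the constant $43$.

\begin{thebibliography}{99}
\bibitem{as} E.~Anshelevich and S.~Sekar. Approximate equilibrium and incentivizing social coordination. In \emph{AAAI}, 2014. arXiv:1404.4718.
\bibitem{bilo} V.~Bil\`o, A.~Fanelli, M.~Flammini, G.~Monaco, and L.~Moscardelli. Optimality and Nash stability in additive separable generalized group activity selection problems. In \emph{IJCAI}, 2019.
\bibitem{darmann} A.~Darmann, E.~Elkind, S.~Kurz, J.~Lang, J.~Schauer, and G.~Woeginger. Group activity selection problem. In \emph{WINE}, 2012.
\bibitem{ffv} D.~Ferraioli, M.~Fomenko, and G.~Varricchio. Non-obvious manipulability in additively separable and fractional hedonic games. arXiv:2505.13642.
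\bibitem{fkmz} M.~Flammini, B.~Kodric, G.~Monaco, and Q.~Zhang. Strategyproof mechanisms for additively separable and fractional hedonic games. \emph{Journal of Artificial Intelligence Research}, 70, 2021.
\bibitem{fkv} M.~Flammini, B.~Kodric, and G.~Varricchio. Strategyproof mechanisms for friends and enemies games. \emph{Artificial Intelligence}, 302, 2022.
\bibitem{fv22} M.~Flammini and G.~Varricchio. Approximate strategyproof mechanisms for the additively separable group activity selection problem. In \emph{IJCAI}, 2022.
\bibitem{source} M.~Fomenko and G.~Varricchio. Non-obvious manipulability in the additively separable group activity selection problem. arXiv:2606.05048, 2026.
\bibitem{lrs} M.~Langberg, Y.~Rabani, and C.~Swamy. Approximation algorithms for graph homomorphism problems. In \emph{APPROX}, 2006.
\bibitem{mtw} M.~Ma, B.~Tao, and F.~Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
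\bibitem{moulin} H.~Moulin. Incremental cost sharing: characterization by coalition strategy-proofness. \emph{Social Choice and Welfare}, 16, 1999.
\bibitem{ms} H.~Moulin and S.~Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory}, 18, 2001.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{ss} L.~S.~Shapley and M.~Shubik. A method for evaluating the distribution of power in a committee system. \emph{American Political Science Review}, 48, 1954.
\bibitem{troyan} P.~Troyan and T.~Morrill. Obvious manipulations. \emph{Journal of Economic Theory}, 185, 2020.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Missing Proofs}
We prove Lemma~\ref{lem:estimates}. Fix $i$, $\dd_{-i}$ and $L$. All expectations below are conditional on $L$. Let $R$ be the set of present agents other than $i$. For any weights $w$ of agent $i$, define
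\begin{align*}
F(v)&=\Pr[i\text{ present},\ w(R)<v],\qquad\qquad H(y)=\int_0^1\theta F(\theta y)\,d\theta,\\
H_{q,B}(y)&=\E\big[\theta\cdot\one[i\text{ present},\ w(K^i)<\theta y]\ \big|\ q,B\big].
\end{align*}
These functions are non-decreasing, and they vanish exactly on the non-positive reals. The functions $F$ and $H$ do not depend on $L$. The next lemma is the reason for drawing $\pi$ and $\theta$ at random.

\begin{lemma}\label{lem:band}
For all $w$, $q$, $B$, $y$, and all $c\ge1$,
\[
H(y)\le H_{q,B}(y)\le(1-\delta)^{-2}H(y)\qquad\text{and}\qquad H(cy)\le c^{20}H(y).
\]
\end{lemma}
\begin{proof}
Let $g(\pi,v)$ be the probability that a set containing each agent of $\agents\setminus\{i\}$ independently with probability $\pi$ has weight less than $v$. Then $F(v)=\int_0^1\pi\,g(\pi,v)\,d\pi$.

Let $R'$ consist of the agents of $R$ whose coin shows tails. They are locked, so $w(R')\le w(K^i)\le w(R)$. The sets $R$ and $R'$, and the presence of $i$, are jointly independent of $(q,B,\theta)$. Also,
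\[
\Pr[i\text{ present},\ w(R')<v]=\int_0^1\pi\,g((1-\delta)\pi,v)\,d\pi\le(1-\delta)^{-2}F(v).
\]
This proves the first claim.

If a set has weight less than $v$, then a uniformly random subset of it has weight less than $v/2$ with probability at least $1/2$. Hence $g(\pi/2,v/2)\ge g(\pi,v)/2$, and so
\[
F(v/2)\ \ge\ \frac14\int_0^1\pi\,g(\pi/2,v/2)\,d\pi\ \ge\ \frac{F(v)}8 .
\]
For $y>0$ it follows that $H(y)\ge\frac38F(y/2)\ge\frac3{64}F(y)$. The function $H(y)=y^{-2}\int_0^yvF(v)\,dv$ is locally absolutely continuous on $(0,\infty)$, and almost everywhere
\[
y\,\frac{d}{dy}H(y)=F(y)-2H(y)\le20\,H(y).
\]
Integrating gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimates}]
Let $H$ and $H_{q,B}$ refer to the true weights, and set $Q=\int_0^1H(y)\,dy$. By Lemma~\ref{lem:band}, $H(1)\le21Q$. Define
\[
\Phi_{q,B}(y)=\E\big[\one[i\text{ present}]\,(\theta y-c_i)_+\mid q,B\big]=\int_0^{y_+}H_{q,B}(v)\,dv .
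\]
This function is non-negative, non-decreasing and convex, and $V_L(T)=\E[\Phi_{q,B}(y_T)]/\E[q]$. By Lemma~\ref{lem:band},
\begin{equation}\label{eq:phi}
Q\ \le\ \Phi_{q,B}(y)\ \le\ (1-\delta)^{-2}y^{21}Q\qquad\text{for }y\ge1 .
\end{equation}

Let $|T|\le L$ and $N_T=|B\cap T|$. If $N_T=0$, then $y_T\le0$. Otherwise $N_T\le y_T\le N_T/(1-\delta)$. Given $q$, the variable $N_T$ is binomial with mean $q|T|\le\delta$, so its $r$-th factorial moment is at most $(q|T|)^r$. Consequently,
\begin{equation}\label{eq:moment}
\E[N_T^{21}\mid q]\le(1+O(\delta))\,q|T| .
\end{equation}

\emph{Part (a).} This follows from \eqref{eq:phi} and \eqref{eq:moment}.

\emph{Part (b).} It suffices to add one activity $a\notin T$ to $T$, where $|T|<L$. Fix $q$ and consider the change in $\Phi_{q,B}(y_T)$. If $a\in B$, the change is non-negative. If moreover $N_T=0$, it is at least $Q$, and this joint event has probability at least $q(1-\delta)$. If $a\notin B$, the argument decreases by at most $2q$, so the value decreases by at most $2qH_{q,B}(y_T)=O(qN_T^{20}Q)$. By \eqref{eq:moment}, this loss has expectation $O(q\delta Q)$. The expected change is thus at least $(1-O(\delta))\,qQ$.

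\emph{Part (c).} Let $s'=|S'|$, $T=S\cap S'$ and $D=S\setminus S'$. We first show that
\begin{equation}\label{eq:indirect}
\E[\theta t'y_D]\ \le\ \zeta\,\E[\theta t'y_{S'}]\qquad\text{for some }\ 0\le\zeta=O(\delta)\min\{1,|D|/s'\}.
\end{equation}
Let $\widetilde H$ and $\widetilde H_{q,B}$ refer to the declared weights $w'$. We have $t'=0$ when $N_{S'}=0$, and $\Pr[N_{S'}\ge1\mid q]\ge(1-\delta)qs'$. Hence
\begin{equation}\label{eq:direct}
\E[\theta t'y_{S'}]=\E[y_{S'}\widetilde H_{q,B}(y_{S'})]=\Omega(\delta s'/L)\,\widetilde H(1).
\end{equation}
For $b\notin S'$, let
\[
I(q,b)=\E\big[\widetilde H_{q,B\cup\{b\}}(y_{S'})-\widetilde H_{q,B\setminus\{b\}}(y_{S'})\mid q\big].
\]
This is non-negative by Lemmas~\ref{lem:exit} and~\ref{lem:sparse}(a). Conditioning on whether $b\in B$ gives
\begin{equation}\label{eq:russo}
\E[\theta t'y_D]=\sum_{b\in D}\int_0^{\delta/L}\frac L\delta\cdot\frac{q(1-q)}{1-Lq}\,I(q,b)\,dq\ \le\ 2\sum_{b\in D}\int_0^{\delta/L}I(q,b)\,dq .
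\end{equation}
We bound the right-hand side in two ways.

First, Lemma~\ref{lem:band} and \eqref{eq:moment} give
\[
I(q,b)\le O(\delta)\,\E[\widetilde H(y_{S'})\mid q]=O(\delta qs')\,\widetilde H(1).
\]
So the ratio of \eqref{eq:russo} to \eqref{eq:direct} is $O(\delta^2|D|/L)=O(\delta|D|/s')$.

Second, for a non-empty $J\subseteq S'$, define $I_J(q,b)$ like $I(q,b)$ but conditionally on $B\cap S'=J$. Then
\[
I(q,b)\le\sum_{\emptyset\ne J\subseteq S'}(\delta/L)^{|J|}I_J(q,b).
\]
Fix $J$, $\theta$, the present agents and the coins. Generate sets $B_q\subseteq A\setminus S'$ from uniform numbers $U_b$, as in Lemma~\ref{lem:sparse}(b). By Lemma~\ref{lem:sparse}(a), $t'$ is non-decreasing in $q$ and $B$. So the number of decisive activities outside $S'$ is at most $t'(\delta/L,J\cup B_{\delta/L})-t'(0,J)$. Multiplying by $\theta$, taking expectations and using Lemma~\ref{lem:band}, we get
\[
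\sum_{b\notin S'}\int_0^{\delta/L}I_J(q,b)\,dq\ \le\ (1-\delta)^{-2}\,\widetilde H\Big(\frac{|J|}{1-\delta}\Big)-\widetilde H(|J|)\ =\ O(\delta)\,|J|^{20}\,\widetilde H(1).
\]
Moreover,
\[
\sum_{\emptyset\ne J\subseteq S'}(\delta/L)^{|J|}|J|^{20}\ \le\ \sum_{r\ge1}\frac{(\delta s'/L)^r\,r^{20}}{r!}\ =\ O(\delta s'/L).
\]
So the ratio of \eqref{eq:russo} to \eqref{eq:direct} is also $O(\delta)$. This proves \eqref{eq:indirect}.

For small $\delta$ we have $\zeta\le1$. Using $y_S=y_T+y_D$, then \eqref{eq:indirect}, and then convexity,
\begin{align*}
\E[t'(\theta y_S-c_i)]&\le\E\big[t'\big(\theta(y_T+\zeta y_{S'})-c_i\big)\big]\le\E[\Phi_{q,B}(y_T+\zeta y_{S'})]\\
&\le\E[\Phi_{q,B}(y_T)]+\zeta\,\E[\Phi_{q,B}(y_T+y_{S'})].
\end{align*}
Since $y_T+y_{S'}\le4N_{S'}$, the last expectation is $O(s'Q)\,\E[q]$, by \eqref{eq:phi} and \eqref{eq:moment}. Dividing by $\E[q]=\delta/(2L)$ proves (c).
\end{proof}

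\end{document}
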